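# How much freedom of action can multi-criterion aspirations leave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aspiration-based agent must make the expected totals of $d$ evaluation metrics fall into a given convex set. Since this rarely determines a policy, one may let a separate procedure propose actions and override it only as far as the aspiration requires.

Here we determine, up to a factor $O(d^5)$, the best probability of an episode without overrides that can be guaranteed in finite acyclic Markov Decision Processes. We assume that proposals are revealed one at a time and that the aspiration must be fulfilled for every history-dependent proposing procedure. Suppose the aspiration contains a ball of radius $\varepsilon$ around a point at depth $\delta\ge\varepsilon$ in the feasibility set, both measured relative to that set. Then the worst-case optimum is of order $\delta^{2^{-d}}\varepsilon^{1-2^{-d}}$. The impossibility already holds in a short deterministic chain with two actions. The matching construction works in all stochastic environments, with no loss in the horizon or the number of states. Methods that only shift, shrink or clip aspirations cannot guarantee more than $(6\varepsilon)^d$.

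## 1 Introduction

Dima, Fischer, Heitzig and Oliver [1] propose agents that fulfill a convex *aspiration* for their expected evaluation metrics instead of maximizing a reward. A central benefit of this design is that it leaves room for other considerations, such as safety heuristics. At each step, their algorithm lets an arbitrary procedure choose a candidate action. It executes that action with as large a probability $p_0$ as its aspiration updates allow, and the aspiration is fulfilled however the candidates are chosen. They give no quantitative guarantee on this freedom.

In this work, we ask how much freedom any such method can guarantee. We call the method a *shield*. Its *freedom* is the worst-case probability that it executes every proposal of an episode. For an aspiration with slack $\varepsilon$ and depth $\delta$, as defined in Section 2, the answer is governed by

$$\Phi=\delta^{2^{-d}}\,\varepsilon^{1-2^{-d}}.$$

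We construct an environment in which no shield that fulfills the aspiration for all proposers has freedom above $4\Phi$ (Theorem 1). Conversely, every finite acyclic environment admits such a shield with freedom at least $\Phi/(30d^5)$ (Theorem 3). For fixed depth, the optimal rates for one, two and three metrics are thus $\varepsilon^{1/2}$, $\varepsilon^{3/4}$ and $\varepsilon^{7/8}$.

The shrinking and clipping rules of [1] never enlarge an aspiration. We show that shields with this property have worst-case freedom at most $(6\varepsilon)^d$ (Theorem 2). Better reference policies or shrinking schedules therefore cannot attain the optimal rate.

The closest related setting is shielding for safe reinforcement learning [2]. Dräger et al. [3] synthesize permissive controllers for a given probabilistic system. Hamel-De le Court et al. [4] propagate a scalar risk budget while preserving constrained optimal policies. Heck et al. [5] prove that a shield for a probabilistic reachability constraint cannot, in general, both guarantee safety and leave all safe policies unchanged. Our results quantify a conflict of this kind for vector-valued constraints. We know of no earlier bounds on freedom in terms of the size of the aspiration.

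Our construction borrows two ideas from online convex geometry. Following the centroids of nested sets is a technique from convex body chasing [6]. Tracking the volumes of parallel bodies at doubly exponentially spaced radii is due to Liu, Paes Leme and Schneider [7], in contextual pricing. The additional difficulty here is that a random transition splits a feasibility set into Minkowski summands, which need not be nested and may have very different shapes and sizes.

## 2 Preliminaries

*Environment.* We use the setting of [1]: a finite acyclic Markov Decision Process with initial state $s_0$, in which a transition $(s,a,s')$ yields a *Delta* $f(s,a,s')\in\mathbb R^d$. The *Total* $\tau$ is the sum of the Deltas of an episode. We write $V^\pi(s)$ for the expected future Total from $s$ under policy $\pi$. The *feasibility set* $\mathcal V(s)$ consists of these values for all randomized, history-dependent policies. It is the convex hull of the values of the pure Markov policies [1, Lemma 1]. Sums and expectations of sets are taken in the sense of Minkowski.

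*Proposer, shield.* A *history* records the states, proposed actions and executed actions so far. A *proposer* assigns to each history a distribution for the next proposal. A *shield* knows the environment, sees the history and the current proposal, and chooses the action to execute. It may use private randomness and memory. It has no other access to the proposer. An *override* occurs when the executed action differs from the proposal.

A shield is *sound* for an aspiration $\mathcal E_0\subseteq\mathbb R^d$ if $\mathbb E\tau\in\mathcal E_0$ for every proposer. The algorithm of [1] is a shield in this sense, with its freely chosen candidate $a_0$ as the proposal.

*Freedom.* The *freedom* of a shield is the infimum, over proposers, of the probability that no override occurs.

A shield has *pathwise freedom* at least $F$ if, when presented with the actions and successor states of any possible trajectory, it executes all those actions with probability at least $F$. Every trajectory then keeps at least a fraction $F$ of its unshielded probability. So the freedom is at least $F$, and every nonnegative secondary criterion keeps at least a fraction $F$ of its expected value.

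*Depth and slack.* Let $D=\mathcal V(s_0)-\mathcal V(s_0)$ and $0<\varepsilon\le\delta\le 1/2$. An aspiration has *depth $\delta$ and slack $\varepsilon$* if there is a point $x$ with

$$x+\delta D\subseteq\mathcal V(s_0),\qquad x+\varepsilon D\subseteq\mathcal E_0 .$$

These notions are invariant under invertible affine changes of the metrics.

A simple baseline is the *coin-flip shield*. With probability $\varepsilon$ it executes all proposals, and otherwise it follows a policy with value $x$. Its expected Total is $x+\varepsilon(z-x)$ for some $z\in\mathcal V(s_0)$. It is therefore sound, with pathwise freedom at least $\varepsilon$.

*Convex geometry.* We write $|K|$ for volume and $c(K)$ for the centroid of $K$ within its affine hull. A *body* is a compact convex set with nonempty interior. We use four classical facts [8, 9], in which all sets are nonempty, compact and convex subsets of $\mathbb R^d$.

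- **(G1)** (Brunn–Minkowski) For $p_i\ge0$, we have $|\sum_i p_iK_i|^{1/d}\ge\sum_i p_i|K_i|^{1/d}$.
- **(G2)** (Mixed volumes) For $t,u\ge0$, the volume $|tK+uK'|$ is a homogeneous polynomial of degree $d$ in $(t,u)$ with nonnegative coefficients.
- **(G3)** (Minkowski) If $x'\in K$ and $0\le\lambda\le1/(d+1)$, then $c(K)\in\lambda x'+(1-\lambda)K$.
- **(G4)** (Auerbach) Every norm on $\mathbb R^d$ admits linear functionals $\theta_1,\dots,\theta_d$ of dual norm one with $\|y\|\le\sum_k|\theta_k(y)|$ for all $y$.

## 3 Limiting freedom

### 3.1 Forcing overrides in a chain

*Chain environments.* The states of a *chain* form a single line, divided into $d$ stages. Stage $k$ is specified by numbers

$$1=\ell_0>\dots>\ell_n>\ell_{n+1}=0,$$

which may depend on $k$, and it lasts $n+1$ steps. There are two actions, and both lead to the next state. In step $t$ of the stage, action $\mathsf{lo}$ has Delta $0$ and action $\mathsf{hi}$ has Delta $(\ell_{t-1}-\ell_t)e_k$, where $e_k$ is the $k$th unit vector.

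Thus $\mathcal V(s_0)=[0,1]^d$ and $D=[-1,1]^d$. We take $\mathcal E_0=(\delta,\dots,\delta)+\varepsilon D$, which has depth $\delta$ and slack $\varepsilon$.

After $t$ steps of stage $k$, the coordinate $\tau_k$ is confined to an interval $[m^-,m^+]$ of length $\ell_t$. Action $\mathsf{hi}$ raises the lower end of this interval, and $\mathsf{lo}$ lowers the upper end.

*Scripts.* A *script* is a sequence of actions for the whole episode. It defines a deterministic proposer that follows the script until the first override and proposes $\mathsf{lo}$ afterwards.

Fix a sound shield. For a prefix $\eta$ of a script, let $P(\eta)$ be the probability that all of $\eta$ is executed. This does not depend on the rest of the script. We may assume that $P(\eta)>0$ for all $\eta$, since otherwise the freedom is zero.

While considering stage $k$, let $z^-(\eta)$ and $z^+(\eta)$ be the minimum and maximum of $\mathbb E(\tau_k\mid\eta\text{ is executed})$ over all scripts extending $\eta$. Put

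$$R=z^+-z^-,\qquad M=P\cdot\min\{z^+-m^-,\;m^+-z^-\}\ \ge 0 .$$

The quantity $M$ measures the shield's remaining capacity to compensate on its weaker side.

**Lemma 1.** *Any prefix that ends at the start of stage $k$ can be extended through that stage so that the values $P_t,R_t,M_t$ after $t$ steps of the stage satisfy*

$$2M_t\le P_t(\ell_t+R_t),\qquad P_tR_t\le2\varepsilon\qquad(0\le t\le n+1),\tag{1}$$

$$M_t\le M_{t-1}-P_t(\ell_{t-1}-\ell_t)\qquad(1\le t\le n+1).\tag{2}$$

*In particular, $P_{n+1}\le M_n/\ell_n$.*

*Proof.* The two terms in the minimum sum to $\ell_t+R_t$, which gives the first inequality of (1).

Two scripts extending $\eta$ induce identical behavior on the event that an override occurs within $\eta$. Their expected Totals therefore differ by $P(\eta)$ times the difference of their conditional expected Totals. Both expected Totals lie in $\mathcal E_0$, so $P(\eta)R(\eta)\le2\varepsilon$.

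For (2), suppose that the minimum at time $t-1$ is attained by its first term, and append $\mathsf{hi}$. Consider a script attaining $z_t^+$. If its first override occurs in this step, we still have $\tau_k\ge m^-_{t-1}$. Hence

$$P_{t-1}z^+_{t-1}\ge P_tz^+_t+(P_{t-1}-P_t)\,m^-_{t-1}.$$

Since $m^-_t=m^-_{t-1}+\ell_{t-1}-\ell_t$, it follows that

$$M_{t-1}\ge P_t(z_t^+-m^-_{t-1})\ge M_t+P_t(\ell_{t-1}-\ell_t).$$

If the second term attains the minimum, append $\mathsf{lo}$ and argue symmetrically. The last claim is (2) for $t=n+1$, together with $M_{n+1}\ge0$. ∎

*Step sizes.* For $g\in(0,1)$, we use $n=\lceil3\ln^2(1/g)\rceil$ and $q=g^{1/n}$. Then $1-q\le\ln(1/g)/n$, so $n(1-q)^2\le1/3$. Bernoulli's inequality gives

$$\Big(\frac q{2-q}\Big)^n=\frac{g^2}{\big(1-(1-q)^2\big)^n}\le\frac32\,g^2.\tag{3}$$

For $g=1$ we put $n=0$ and $q=1$, and (3) still holds.

### 3.2 Arbitrary shields

**Theorem 1.** *Let $d\ge1$ and $0<\varepsilon\le\delta\le1/2$. There is a chain with at most $2d+\ln^2(\delta/\varepsilon)$ steps, and an aspiration of depth $\delta$ and slack $\varepsilon$, for which every sound shield has freedom at most $4\Phi$.*

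*Proof.* Put $\delta_k=\varepsilon(\delta/\varepsilon)^{2^{-k}}$ and $g_k=\varepsilon/\delta_k$. Then $\delta_0=\delta$, $\delta_d=\Phi$ and $g_k^2\delta_{k-1}=\varepsilon$.

In stage $k$, choose $n$ and $q$ for $g=g_k$, and let $\ell_t=q^t$ for $t\le n$. The number of steps is at most

$$\sum_{k=1}^d\big(2+3\cdot4^{-k}\ln^2(\delta/\varepsilon)\big)\le2d+\ln^2(\delta/\varepsilon).$$

Build a script stage by stage using Lemma 1. We show by induction that $P\le4\delta_k$ at the end of stage $k$.

At the start of stage $k$ we have $M_0-\varepsilon\le2\delta_{k-1}$. For $k=1$, this holds because soundness gives $M_0\le z_0^+\le\delta+\varepsilon$. For $k>1$, inequality (1) gives $M_0-\varepsilon\le P_0/2\le2\delta_{k-1}$.

For $1\le t\le n$, inequality (1) gives $P_t\ge2(M_t-\varepsilon)/\ell_t$. We insert this into (2) and use $(\ell_{t-1}-\ell_t)/\ell_t=(1-q)/q$ to obtain

$$M_t-\varepsilon\le\frac q{2-q}\,(M_{t-1}-\varepsilon).$$

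By (3), $M_n\le\varepsilon+3g_k^2\delta_{k-1}=4\varepsilon$. Hence $P_{n+1}\le4\varepsilon/g_k=4\delta_k$. After stage $d$, we have a script that is executed without override with probability at most $4\Phi$. ∎

The same bound applies to secondary criteria. The indicator of the scripted trajectory has expectation one without the shield and at most $4\Phi$ with it.

### 3.3 Shields that never enlarge aspirations

Call a shield *non-expanding* if the following holds at every reachable history and memory state: the expected future Totals under all continuations of the proposer lie in a single translate of $\mathcal E_0$.

In Algorithm 1 of [1], the expected future Total always lies in the currently memorized aspiration. Shifting, shrinking and clipping each produce a subset of a translate of the previous aspiration. Every sound implementation using only these operations is therefore non-expanding, whatever its reference policies and shrinking schedule.

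**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon<1/2$. There is a chain with at most $d(2+3\ln^2(1/\varepsilon))$ steps, and an aspiration of depth $1/2$ and slack $\varepsilon$, for which every sound non-expanding shield has freedom at most $(6\varepsilon)^d$.*

*Proof.* In every stage, choose $n$ and $q$ for $g=4\varepsilon/(1+2\varepsilon)\in(\varepsilon,1)$. Put $\ell_t=(1+2\varepsilon)q^t-2\varepsilon$ for $t\le n$, so that $\ell_n=2\varepsilon$. The bound on the number of steps follows from $g>\varepsilon$.

Given that a prefix has been executed, the distribution of the shield's memory does not depend on the rest of the script. Averaging the non-expansion property over that memory gives $R_t\le2\varepsilon$.

Build the script using Lemma 1. By (1), $P_t\ge2M_t/(\ell_t+2\varepsilon)$, so (2) gives $M_t\le\frac q{2-q}M_{t-1}$ for $1\le t\le n$. Using (3) and $M_0\le P_0(1+2\varepsilon)/2$, we get

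$$P_{n+1}\le\frac{M_n}{2\varepsilon}\le\frac{3g^2(1+2\varepsilon)}{8\varepsilon}\,P_0\le6\varepsilon P_0 .$$

Multiplying over the $d$ stages proves the claim. ∎

## 4 Propagating growing aspirations

We now construct a shield that matches Theorem 1. It aims at the centroid of the current feasibility set, enlarged by a margin. An error in a situation reached with probability $\rho$ affects the expected Total only with weight $\rho$. The margin may therefore grow as the probability of having accepted all proposals falls. We let it grow in $d$ phases.

In Sections 4.1–4.4 we assume that $D$ is a body. Distances refer to the norm with unit ball $D$, and volume is normalized so that $|D|=1$. We fix $\kappa>0$ with

$$(d+1)\,\kappa^{2^{-d}}\le1.\tag{4}$$

### 4.1 Approximating feasibility sets from outside

With $\theta_1,\dots,\theta_d$ from (G4), let

$$w(K)=\sum_{k=1}^d\Big(\max_K\theta_k-\min_K\theta_k\Big).$$

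This function is monotone, translation invariant and linear under nonnegative Minkowski combinations. It satisfies $\operatorname{diam}K\le w(K)$.

Let $\Theta$ be a $\kappa$-net of the dual unit sphere that includes all $\pm\theta_k$. By the usual volume argument, $(3/\kappa)^d+2d$ elements suffice. For $\theta\in\Theta$, let $\pi_\theta$ be a pure Markov policy that maximizes $\theta(V^\pi(s))$ at every state, found by backwards induction. Define

$$\mathcal V^{\mathcal R}(s)=\operatorname{conv}\{V^{\pi_\theta}(s):\theta\in\Theta\},\qquad K(s)=\{y:\theta(y)\le\theta(V^{\pi_\theta}(s))\text{ for all }\theta\in\Theta\}.$$

Then $\mathcal V^{\mathcal R}(s)\subseteq\mathcal V(s)\subseteq K(s)$. Since $\pm\theta_k\in\Theta$, the set $K(s)$ is a polytope with $w(K(s))=w(\mathcal V(s))$. In particular, $w(K(s_0))\le d$, and $K(s)=\{0\}$ at terminal states.

**Lemma 2.** *For all nonterminal $s$ and all actions $a$,*

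$$\mathbb E_{s'\sim s,a}\big(f(s,a,s')+K(s')\big)\subseteq K(s).$$

*Every point of $K(s)$ is within distance $\kappa\,w(K(s))$ of $\mathcal V^{\mathcal R}(s)$.*

*Proof.* On the left-hand set, each $\theta\in\Theta$ is at most $\mathbb E\,\theta\big(f(s,a,s')+V^{\pi_\theta}(s')\big)$. By optimality of $\pi_\theta$, this is at most $\theta(V^{\pi_\theta}(s))$.

Now let $y\in K(s)$ and let $\varphi$ have dual norm one. Choose $\theta\in\Theta$ within $\kappa$ of $\varphi$. Then

$$\varphi\big(y-V^{\pi_\theta}(s)\big)\le(\varphi-\theta)\big(y-V^{\pi_\theta}(s)\big)\le\kappa\,w(K(s)).$$

The distance bound follows by separation. ∎

### 4.2 Moving centroids through random transitions

If $L'\subseteq L$ are bodies, then $c(L)$ is a mixture of $c(L')$, with weight $|L'|/|L|$, and a point of $L$. The next lemma extends this observation to Minkowski averages by a standard level-set argument.

**Lemma 3.** *Let $L$ be a body and let $L_1,\dots,L_N$ be bodies or single points, not all points. Suppose that $\sum_ip_iL_i\subseteq L$ for positive weights $p_i$ summing to one. Put*

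$$\lambda=\Big(\sum_ip_i|L_i|^{1/d}\Big)^d\Big/|L|,\qquad x'=\sum_ip_i\,c(L_i).$$

*Then $\lambda\le1$ and $c(L)\in\lambda x'+(1-\lambda)L$.*

*Proof.* The first claim is (G1). Let $\varphi$ be any nonconstant affine function with $\min_L\varphi=0$. For $t\in(0,1)$, define $h(t)$ by

$$|L\cap\{\varphi\ge h(t)\}|=t|L|.$$

Define $h_i(t)$ likewise for each body $L_i$. If $L_i$ is a point, let $h_i(t)$ be the value of $\varphi$ there. These are quantile functions, so $\int_0^1h=\varphi(c(L))$ and $\int_0^1h_i=\varphi(c(L_i))$.

The set $\sum_ip_i\big(L_i\cap\{\varphi\ge h_i(t)\}\big)$ lies in $L\cap\{\varphi\ge\sum_ip_ih_i(t)\}$. By (G1), its volume is at least $t\lambda|L|$. Hence $h(\lambda t)\ge\sum_ip_ih_i(t)$. As $h\ge0$,

$$\varphi(c(L))\ge\lambda\int_0^1h(\lambda t)\,dt\ge\lambda\,\varphi(x').$$

The right-hand side is the minimum of $\varphi$ on the compact convex set $\lambda x'+(1-\lambda)L$. So no hyperplane strictly separates $c(L)$ from that set. ∎

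### 4.3 Determining margins

Put $r=(d+1)\kappa$. For $j=1,\dots,d+1$, let

$$\Lambda_j=\kappa^{1-2^{1-j}},\qquad u_j=r/\Lambda_j .$$

Here $\Lambda_j$ will be the product of the acceptance probabilities before phase $j$, and $u_j$ the relative margin in that phase. By (4) and direct calculation,

$$r=u_1<\dots<u_{d+1}\le1,\qquad\Lambda_1=1,\qquad\Lambda_{j+1}=\frac{\Lambda_ju_{j+1}}{d+1}.\tag{5}$$

During phase $j\le d$, the shield memorizes a normalized volume $v\in[\beta_j,\alpha_j]$, where

$$\alpha_j=3j\,u_j^{\,j-1},\qquad\beta_j=\alpha_ju_{j+1}>u_j^{\,d}.$$

To define the normalization, place translates of $uD$ at distances $2u$ along a longest segment of a compact convex set $K$. Their interiors are disjoint, so

$$|K+uD|\ge\tfrac12\,u^{d-1}\operatorname{diam}K.\tag{6}$$

If $K$ is not a point, (G2) and (6) show that $|K/\sigma+u_jD|$ decreases continuously and strictly from $\infty$ to $u_j^d$ as $\sigma$ runs through $(0,\infty)$. For $v>u_j^d$, define the *scale* $\sigma_j(K,v)$ as the value of $\sigma$ at which this volume equals $v$. It is continuous and decreasing in $v$, with limit zero. If $K$ is a point, put $\sigma_j(K,v)=0$.

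The scale is invariant under translations of $K$. In both cases, we define the enlarged set and obtain its volume as

$$L_j(K,v)=K+u_j\sigma_j(K,v)D,\qquad|L_j(K,v)|=v\,\sigma_j(K,v)^d.\tag{7}$$

The next lemma shows that completing one phase makes the larger margin of the next phase affordable.

**Lemma 4.** *For every nonempty compact convex $K$:*

1. $\sigma_1(K,\alpha_1)\le d\,w(K)$;
2. $\sigma_{j+1}(K,\alpha_{j+1})\le\sigma_j(K,\beta_j)+d\,w(K)$ *for $j<d$;*
3. $\operatorname{diam}K\le6d\,u_{d+1}\,\sigma_d(K,\beta_d)$.

*Proof.* We may assume that $K$ is not a point. If $\sigma\ge d\,w(K)$, then $K/\sigma$ lies in a translate of $D/d$. Hence $|K/\sigma+D|\le(1+1/d)^d<3$. Since $u_1\le1$ and $\alpha_1=3$, this proves part 1.

For part 2, let $\sigma=\sigma_j(K,\beta_j)+d\,w(K)$ and $G(u)=|K/\sigma+uD|$. Then $G(u_j)\le\beta_j$ and $G(1)\le3$. By (G2), $G$ is a polynomial with nonnegative coefficients. Separating its terms of degree below $j$ from the others gives

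$$G(u_{j+1})\le\Big(\frac{u_{j+1}}{u_j}\Big)^{j-1}G(u_j)+u_{j+1}^{\,j}\,G(1)\le3(j+1)\,u_{j+1}^{\,j}=\alpha_{j+1}.$$

Part 3 is (6), applied to $K/\sigma_d(K,\beta_d)$ with $u=u_d$. ∎

### 4.4 Choosing actions

The shield starts in *mode* $(j,v)=(1,\alpha_1)$. Suppose it is in mode $(j,v)$ at state $s$. If $K(s)$ is a point, it executes all remaining proposals. Otherwise, given the proposal $a$, abbreviate

$$\sigma=\sigma_j(K(s),v),\qquad L=L_j(K(s),v),\qquad w=w(K(s)),\qquad K_{s'}=f(s,a,s')+K(s').$$

Expectations below are over $s'\sim s,a$. The shield determines an acceptance probability $\lambda$, a point $x'$ and a successor mode by (i) or (ii), and then acts by (iii).

*(i) Staying in the phase.* If $\mathbb E\,\sigma_j(K_{s'},\beta_j)\ge\sigma$, choose $v'\ge\beta_j$ with $\mathbb E\,\sigma_j(K_{s'},v')=\sigma$. Put

$$\lambda=v'/v,\qquad x'=\mathbb E\,c\big(L_j(K_{s'},v')\big).$$

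The successor mode is $(j,v')$. By Lemma 2,

$$\mathbb E\,L_j(K_{s'},v')=\mathbb E\,K_{s'}+u_j\sigma D\subseteq L.$$

So (7) and Lemma 3 give $v'\le v$ and $c(L)\in\lambda x'+(1-\lambda)L$.

*(ii) Leaving the phase.* If $\mathbb E\,\sigma_j(K_{s'},\beta_j)<\sigma$, put

$$\lambda=\frac{\beta_j}{(d+1)v},\qquad x'=\mathbb E\,x_{s'},$$

with points $x_{s'}\in K_{s'}$ chosen as follows.

- If $j<d$, then $x_{s'}$ is a point of $K_{s'}$ nearest to $c(L_{j+1}(K_{s'},\alpha_{j+1}))$. The successor mode is $(j+1,\alpha_{j+1})$.
- If $j=d$, then $x_{s'}$ is arbitrary. The successor mode is *released*, in which all remaining proposals are executed.

Since $x'\in K(s)\subseteq L$ and $\lambda\le1/(d+1)$, fact (G3) again gives $c(L)\in\lambda x'+(1-\lambda)L$.

*(iii) Accepting or compensating.* Write $c(L)=\lambda x'+(1-\lambda)y$ with $y\in L$. By Lemma 2, there is $\hat y\in\mathcal V^{\mathcal R}(s)$ with

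$$\|\hat y-y\|\le u_j\sigma+\kappa w.\tag{8}$$

With probability $\lambda$, execute $a$ and adopt the successor mode. Otherwise, ignore this and all later proposals, and follow a mixture of reference policies whose value from $s$ is $\hat y$.

**Proposition 1.** *This shield has pathwise freedom at least $\kappa^{1-2^{-d}}$. There is a point $z\in\mathcal V(s_0)$ such that $\|\mathbb E\tau-z\|\le20d^5\kappa$ for every proposer.*

*Proof.* Assign the weight $\rho=\Lambda_jv/\alpha_j$ to mode $(j,v)$, and the weight $\Lambda_{d+1}$ to the released mode. The initial weight is one. By (5), the successor mode has weight $\rho'=\lambda\rho$ in both (i) and (ii). Along any trajectory, the product of the acceptance probabilities thus equals the last weight. Every weight is at least $\Lambda_{d+1}=\kappa^{1-2^{-d}}$, because $\Lambda_j\beta_j/\alpha_j\ge\Lambda_{j+1}$. This proves the first claim.

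For the second claim, put $A_j=8d-2j$ and $B_j=8d^2(d-j)$. Let $Z$ be the expected future Total after any history that ends at $s$ in mode $(j,v)$. We show by backwards induction that, for every proposer,

$$\rho\,\|Z-c(L)\|\le r\Big[\Big(\frac v{\alpha_j}+A_j\Big)\sigma+B_jw\Big]+\rho\kappa w.\tag{9}$$

If $K(s)$ is a point, as it is at terminal states, then $Z=c(L)$. Otherwise, by convexity of the norm, it suffices to prove (9) conditionally on the proposal $a$. Let $Z'$ be the expected future Total from $s$ given acceptance. Then

$$\rho\,\big(Z-c(L)\big)=\rho'(Z'-x')+(\rho-\rho')(\hat y-y).$$

By (8) and $\Lambda_ju_j=r$, the last term has norm at most

$$r(1-\lambda)\frac v{\alpha_j}\,\sigma+(\rho-\rho')\kappa w .$$

It remains to show that

$$\rho'\|Z'-x'\|\le r\Big[\Big(\frac{\lambda v}{\alpha_j}+A_j\Big)\sigma+B_jw\Big]+\rho'\kappa w.\tag{10}$$

We use $\mathbb E\,w(K_{s'})\le w$, which follows from Lemma 2.

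In case (i), average (9) over the successor states. Since $v'=\lambda v$ and the successor scales have mean $\sigma$, this gives (10).

In case (ii) with $j<d$, let $\sigma'=\mathbb E\,\sigma_{j+1}(K_{s'},\alpha_{j+1})$. Part 2 of Lemma 4 gives $\sigma'\le\sigma+dw$. The points $x_{s'}$ have mean distance at most $u_{j+1}\sigma'$ from the successor centroids, and $\rho'u_{j+1}=r$. Together with (9) at the successors, this gives

$$\rho'\|Z'-x'\|\le r\big[(2+A_{j+1})\sigma'+B_{j+1}w\big]+\rho'\kappa w.$$

Now (10) follows from $2+A_{j+1}=A_j$ and $dA_j+B_{j+1}\le B_j$.

In case (ii) with $j=d$, both $x_{s'}$ and the expected Total from $s$ given the successor $s'$ lie in $K_{s'}$. Part 3 of Lemma 4 gives

$$\rho'\|Z'-x'\|\le\Lambda_{d+1}\cdot6d\,u_{d+1}\sigma=rA_d\sigma.$$

This completes the induction.

At $s_0$ we have $\rho=1$, $w\le d$ and $\sigma\le d^2$, the last by part 1 of Lemma 4. Hence (9) gives

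$$\|\mathbb E\tau-c(L)\|\le8d^4r+d\kappa.$$

By Lemma 2, the initial centroid $c(L)$ is within $d^2r+d\kappa$ of a point $z\in\mathcal V(s_0)$, which does not depend on the proposer. As $r\le2d\kappa$, these two bounds sum to at most $20d^5\kappa$. ∎

### 4.5 Fulfilling the initial aspiration

**Theorem 3.** *In every finite acyclic environment with $d$ evaluation metrics, every aspiration of depth $\delta$ and slack $\varepsilon$ admits a sound shield with pathwise freedom at least*

$$\max\{\varepsilon,\ \Phi/(30d^5)\}.$$

*Proof.* The coin-flip shield gives the bound $\varepsilon$, so we only need the second bound. If $D=\{0\}$, no overrides are needed.

If $D$ has dimension $0<d'<d$, compose $f$ with a linear projection onto the span of $D$. This projection fixes $D$, and it fixes $\mathbb E\tau-x$ for every policy. A shield that is sound for the projection of $x+\varepsilon D$ is therefore sound for $\mathcal E_0$. The second bound only improves when $d$ is replaced by $d'$. We may thus assume that $D$ is a body.

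Let $\kappa=\varepsilon/(20d^5\delta)$. If (4) fails, then

$$\Phi/\varepsilon=(\delta/\varepsilon)^{2^{-d}}\le\kappa^{-2^{-d}}<d+1,$$

and the coin-flip shield suffices.

Otherwise, take $z$ from Proposition 1. The point $\bar z=x+\delta(x-z)$ lies in $x+\delta D\subseteq\mathcal V(s_0)$, and $x=(\delta z+\bar z)/(1+\delta)$. With probability $\delta/(1+\delta)$, run the shield of Section 4.4. With the remaining probability, follow a policy with value $\bar z$.

For every proposer, $\|\mathbb E\tau-x\|\le\delta\cdot20d^5\kappa=\varepsilon$, so the combined shield is sound. Its pathwise freedom is at least

$$\frac{\delta}{1+\delta}\,\kappa^{1-2^{-d}}\ge\frac{2\delta}{3}\cdot\frac{(\varepsilon/\delta)^{1-2^{-d}}}{20d^5}=\frac{\Phi}{30d^5}.\qquad∎$$

## 5 Discussion and conclusion

### 5.1 Special cases

*A single evaluation metric.* For $d=1$, the worst-case optimal freedom is $\sqrt{\delta\varepsilon}$ up to absolute constants. At depth $1/2$, Theorem 2 limits non-expanding shields to order $\varepsilon$. Allowing aspirations to grow thus improves the exponent even for intervals.

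*Many evaluation metrics.* If $2^d\ge\log_2(\delta/\varepsilon)$, then $\Phi\le2\varepsilon$. In this regime, the coin-flip shield is within a factor of eight of the best worst-case guarantee. For $\delta/\varepsilon\le 2^{16}$, four metrics already suffice for this.

*Point aspirations.* Without slack, no positive guarantee is independent of the horizon. The best factor per step can be determined exactly.

**Proposition 2.** *If all episodes have at most $T$ steps, the aspiration $\{c(\mathcal V(s_0))\}$ admits a sound shield with pathwise freedom at least $(d+1)^{-T}$. Conversely, for every $T\ge1$ and $\gamma\in(0,1)$, there is a deterministic environment with $T$ steps and $d+1$ actions in which every shield that is sound for a point aspiration has freedom at most $((1-\gamma)(d+1))^{-T}$.*

*Proof.* For the first claim, consider a proposal $a$ at state $s$. The point $x'=\mathbb E\big(f(s,a,s')+c(\mathcal V(s'))\big)$ lies in $\mathcal V(s)$. By (G3), there is $y\in\mathcal V(s)$ with $c(\mathcal V(s))=(x'+dy)/(d+1)$. Accept with probability $1/(d+1)$, and otherwise follow a policy with value $y$. By backwards induction, the expected future Total is $c(\mathcal V(s))$ for every proposer.

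For the second claim, let $b_0,\dots,b_d$ be the vertices of a simplex. On a line of states, action $i$ has Delta $(1-\gamma)\gamma^{t-1}b_i$ in step $t<T$, and Delta $\gamma^{T-1}b_i$ in step $T$. The feasibility set before step $t$ is the simplex with vertices $\gamma^{t-1}b_i$. Executing action $i$ makes the $i$th barycentric coordinate of the future Total at least $1-\gamma$.

Use scripts as in Section 3.1, with action $0$ in place of $\mathsf{lo}$. By the argument for (1) with $\varepsilon=0$, the expected future Total after an executed prefix does not depend on the rest of the script. One of its barycentric coordinates, say the $i$th, is at most $1/(d+1)$. If the script continues with $i$, that action is executed with conditional probability at most $1/((1-\gamma)(d+1))$. Repeating this for $T$ steps proves the claim. ∎

### 5.2 Relationship to planning with a known proposer

The loss in Theorem 1 comes from having to fulfill the aspiration without knowing future proposals. If the proposer's expected Total $z$ is known in advance, one can follow it with probability $\delta/(1+\delta)$ and otherwise aim at $x+\delta(x-z)$. This fulfills even the point aspiration $\{x\}$. For fixed $d$, treating the proposer as an interchangeable component therefore costs a factor of order $(\delta/\varepsilon)^{1-2^{-d}}$ in the worst case.

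### 5.3 Remaining questions

Theorems 1 and 3 differ by a factor $O(d^5)$, which we have not tried to optimize. Our shield uses a number of reference policies that is independent of the environment's size, but exponential in $d$. It also uses volumes and centroids, and we claim no bound on its running time. It remains open whether the same freedom can be achieved with a per-step cost polynomial in $d$, as in [1]. Finally, our bounds concern episodes without any override. The smallest achievable expected number of overrides is a separate question.
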